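# Wasserstein Distributionally Robust Cox Regression in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Wasserstein *Distributionally Robust Learning (DRL)* formulation of Cox regression proposed by Jin, Wise and Paschalidis (2025). For $N$ subjects, their main theorem bounds the min-max value by a conic program with $\Theta(N^2)$ constraints. For unrestricted covariates and every $\ell_p$ transport cost, we give an exact convex reformulation and solve it in a number of operations that is near-linear in $N$ and polylogarithmic in the accuracy. For any closed convex covariate space, we give a convex program with $O(N)$ constraint blocks, at fixed radius and precision, that is within a factor $1+\eta$ of the true value. The earlier bound can be off by a factor of order $\log N$. Both results allow censoring indicators to be perturbed. Finally, we show that high-accuracy computation is NP-hard on polytopes.

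**Data and Code Availability** This work is theoretical and uses no data or code.

**Institutional Review Board (IRB)** No human subjects were involved.

## 1 Introduction

The proportional hazards model (Cox, 1972) is the standard way to relate covariates to a censored time to event. In medical records, the covariates, the durations and the event indicators may all be recorded with error. DRL guards against such errors by minimizing the largest expected loss over distributions close to the empirical one.

This protection is computationally costly. Changing a subject's duration changes the risk set against which the subject is compared, so a direct treatment examines every subject at every earlier observed time. We show that this quadratic cost can be avoided without relaxing the problem.

### 1.1 Related Works

Wasserstein DRL rests on the duality theory of Mohajerin Esfahani and Kuhn (2018), Blanchet and Murthy (2019), and Gao and Kleywegt (2023). For linear prediction, Shafieezadeh-Abadeh et al. (2015, 2019) reformulate Lipschitz losses on $\mathbb R^d$ and piecewise affine losses on convex supports. We borrow their use of conjugates and their additive price for changing a label. Shafiee et al. (2023) treat nonconvex inner problems of linear models by Toland duality. Belbasi et al. (2023) handle discrete features with a separation oracle and cutting planes, and Hsieh and Gan (2026) certify the error of approximating the utility in a robust portfolio problem. The losses in these works do not involve risk sets.

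In survival analysis, Hu and Chen (2024) and Kim et al. (2026) use ambiguity sets that reweight the observed subjects without moving them. The closest work is Jin et al. (2025), who introduced the model studied here and the reduction of durations to their observed values. They prove an upper bound with $\Theta(N^2)$ constraints and state that it is exact for unrestricted covariates. Because of its size, their experiments keep only three constraints per subject. We are not aware of a later improvement of their theorem.

### 1.2 Main Contribution

Our contributions are threefold.

First, for unrestricted covariates we solve the min-max problem itself in near-linear time (Theorem 1). This needs a new reformulation, because the equality stated by Jin et al. holds for $p=1$ but fails for every $p>1$ (Example 1). The main step is a sweep over the durations that finds the worst perturbations of all subjects together.

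Second, for every closed convex covariate space we replace the one-sided, quadratic-size bound by a linear-size program with relative error $\eta$ (Theorem 2). The earlier bound can lose a factor of order $\log N$ on a triangle (Example 2).

Third, we show that the polylogarithmic dependence on accuracy in Theorem 1 cannot extend to polytopes unless P = NP (Theorem 3).

Sec. 2 sets up the model. Sec. 3 states and proves the results, Sec. 4 compares them with the earlier program on explicit instances, and Sec. 5 discusses limitations.

**Notational Conventions:** Vectors are bold, $[N]=\{1,\dots,N\}$, and $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. We write $f(t)=\log(1+e^t)$ and $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, so that

$$f(t)=\max_{0\le\theta\le1}\,[H(\theta)+\theta t].\tag{1}$$

An *operation* is a real arithmetic operation, comparison, exponential or logarithm. Constants in $O(\cdot)$ depend only on $p$.

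## 2 Background Material

### 2.1 Cox Regression Model

The data are $\mathbf z_i=(\mathbf x_i,y_i,\zeta_i)\in\mathcal X\times\mathcal Y\times\{0,1\}$, $i\in[N]$. Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $\mathcal Y\subseteq[0,\infty)$ is closed, and $\zeta_i=1$ marks an observed event. We sort so that $y_1\ge\dots\ge y_N$, with ties allowed. Let $D$ be the $\ell_p$ diameter of the points $(\mathbf x_i,y_i)$. For coefficients $\boldsymbol\beta$, put

$$u_i=\boldsymbol\beta^\top\mathbf x_i,\qquad c_k=\log\sum_{j\le k}e^{u_j},\qquad \tau_{ik}=y_i-y_k.$$

We use the individual loss of Jin et al., in which the risk sets are formed from the training data:

$$l(\mathbf x,y,\zeta,\boldsymbol\beta)=\zeta\Big[\log\Big(e^{\boldsymbol\beta^\top\mathbf x}+\sum_{j:y_j\ge y}e^{u_j}\Big)-\boldsymbol\beta^\top\mathbf x\Big].$$

### 2.2 DRL Formulation for the Cox Model

Fix $\epsilon>0$ and $\kappa\in(0,\infty]$, and consider the transport cost

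$$s(\mathbf z,\tilde{\mathbf z})=\|(\mathbf x-\tilde{\mathbf x},y-\tilde y)\|_p+\kappa|\zeta-\tilde\zeta|,$$

with $\infty\cdot0=0$. The ambiguity set $\Omega_\epsilon$ consists of the distributions on $\mathcal X\times\mathcal Y\times\{0,1\}$ that can be coupled with the empirical distribution at expected cost at most $\epsilon$. The DRL-Cox problem is

$$J^*=\inf_{\boldsymbol\beta}R(\boldsymbol\beta),\qquad R(\boldsymbol\beta)=\sup_{\mathbb P\in\Omega_\epsilon}\mathbb E_{\mathbb P}[l(\mathbf z,\boldsymbol\beta)].$$

The proof of Jin et al. holds the indicators fixed, which is the case $\kappa=\infty$. Their upper bound on $J^*$ is

$$J_{\rm JWP}=\min_{\boldsymbol\beta,\alpha}\ \epsilon\|(\boldsymbol\beta,\alpha)\|_q+\frac1N\sum_i\zeta_i\max_{k\ge i}\,[f(c_k-u_i)-\alpha\tau_{ik}].\tag{2}$$

### 2.3 Dual Form of the Loss

We use strong duality as stated in Shafiee et al. (2023, Prop. 1.2). Suppose the loss is upper semicontinuous, and the cost is lower semicontinuous, takes values in $[0,\infty]$ and vanishes exactly on the diagonal. Then, for $\epsilon>0$,

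$$R(\boldsymbol\beta)=\inf_{\lambda\ge0}\ \epsilon\lambda+\frac1N\sum_i\ \sup_{\mathbf z:\,s(\mathbf z,\mathbf z_i)<\infty}[l(\mathbf z,\boldsymbol\beta)-\lambda s(\mathbf z,\mathbf z_i)].$$

These hypotheses hold here. In the $i$th supremum, a duration $y>y_i$ can be lowered to $y_i$. A duration $y\le y_i$ can be raised to $y_k$, where $k$ is the last index with $y_k\ge y$. Neither change lowers the loss or raises the cost. Therefore

$$R(\boldsymbol\beta)=\inf_{\lambda\ge0}F(\boldsymbol\beta,\lambda),\qquad F(\boldsymbol\beta,\lambda)=\epsilon\lambda+\frac1N\sum_i\psi_i(V_i,\lambda),\tag{3}$$

$$V_i=\max_{k\ge i}\ \sup_{\mathbf x\in\mathcal X}\,\big[f(c_k-\boldsymbol\beta^\top\mathbf x)-\lambda\|(\mathbf x-\mathbf x_i,\tau_{ik})\|_p\big].\tag{4}$$

Ties cause no difficulty, since the last index of a tied group dominates the others in (4). The function $\psi_i$ records the choice of indicator:

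$$\psi_i(v,\lambda)=\max\{0,\,v-\kappa\lambda(1-\zeta_i)\}\ \text{ if }\kappa<\infty,\qquad \psi_i(v,\lambda)=\zeta_i\max\{0,v\}\ \text{ if }\kappa=\infty.$$

It is convex, positively homogeneous, nonincreasing in $\lambda$, and nondecreasing and 1-Lipschitz in $v$. Each bracket in (4) is continuous and convex in $(\boldsymbol\beta,\lambda)$, so $F$ is convex and lower semicontinuous.

Let $\sigma_i(\mathbf r)=\sup_{\mathbf x\in\mathcal X}\mathbf r^\top(\mathbf x-\mathbf x_i)$. For $\theta,\lambda,\tau\ge0$,

$$\sup_{\mathbf x\in\mathcal X}\big[-\theta\boldsymbol\beta^\top(\mathbf x-\mathbf x_i)-\lambda\|(\mathbf x-\mathbf x_i,\tau)\|_p\big]=\min_{\|(\mathbf r,\alpha)\|_q\le\lambda}[\sigma_i(\mathbf r-\theta\boldsymbol\beta)-\alpha\tau].\tag{5}$$

To see this, write the negative norm term as the minimum of $\mathbf r^\top(\mathbf x-\mathbf x_i)-\alpha\tau$ over the dual ball. The objective is then bi-affine on a product of convex sets, one of them compact, so the minimax theorem (Sion, 1958) applies.

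## 3 Formulation of a Scalable DRL-Cox Model

### 3.1 Exact Form of DRL-Cox

For $b:=\|\boldsymbol\beta\|_q\le\lambda$, $\theta\in[0,1]$ and $\tau\ge0$, define

$$a(\theta)=\max\{\alpha:\|(\theta b,\alpha)\|_q\le\lambda\},\qquad \Phi(t,\tau)=\max_{0\le\theta\le1}[H(\theta)+\theta t-a(\theta)\tau].\tag{6}$$

Thus $a(\theta)=(\lambda^q-\theta^qb^q)^{1/q}$ for $q<\infty$, and $a\equiv\lambda$ for $q=\infty$. In particular, $\Phi=f(t)-\lambda\tau$ for $p=1$, and $\Phi=f(t+b\tau)-\lambda\tau$ for $p=\infty$. Program (2) corresponds to replacing $a(\theta)$ by its smallest value $a(1)$.

**Theorem 1 (Exact DRL-Cox in Near-Linear Time).** Let $\mathcal X=\mathbb R^d$, $p\in[1,\infty]$ and $\kappa\in(0,\infty]$.

(a) The following program is convex. For fixed $\boldsymbol\beta$ its value is $R(\boldsymbol\beta)$, so its optimal value is $J^*$:

$$\begin{aligned}\min_{\boldsymbol\beta,\lambda,\mathbf s}\quad&\epsilon\lambda+\frac1N\sum_i\psi_i(s_i,\lambda)\\ \text{s.t.}\quad&\|\boldsymbol\beta\|_q\le\lambda,\qquad s_i\ge\Phi(c_k-u_i,\tau_{ik})\quad(1\le i\le k\le N).\end{aligned}\tag{7}$$

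(b) Let $\delta\in(0,1]$, $\Lambda=\log(N+1)/\epsilon$ and $L=\log\big(2Nd(1+D/\epsilon)/\delta\big)$. Given a point with $\|\boldsymbol\beta\|_q\le\lambda\le\Lambda$, an affine minorant of $F$ that is within $\delta$ of $F$ at that point can be computed in $O(Nd+NL^3)$ operations.

(c) A deterministic algorithm finds $\hat{\boldsymbol\beta}$ and $\hat J$ with $R(\hat{\boldsymbol\beta})\le\hat J\le J^*+\delta$ in

$$O\big(dL\,(Nd+NL^3+d^3)\big)\ \text{operations}.$$

**Proof.** We first establish exactness. We then show how to evaluate one constraint, how to avoid evaluating most of them, and how to optimize.

*Step 1: exactness.* When $\mathcal X=\mathbb R^d$, $\sigma_i$ is zero at the origin and infinite elsewhere. So (5) equals $-a(\theta)\tau$ if $\theta b\le\lambda$, and $+\infty$ otherwise. Insert (1) into (4) and exchange the suprema over $\theta$ and $\mathbf x$. This gives $V_i=\infty$ for $b>\lambda$, and

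$$V_i=\max_{k\ge i}\Phi(c_k-u_i,\tau_{ik})\quad\text{for }b\le\lambda.$$

Each of these $\Phi$ terms is a supremum of brackets in (4), hence convex in $(\boldsymbol\beta,\lambda)$.

Part (a) now follows from (3), provided that some $\psi_i$ is not identically zero. The only other case is $\kappa=\infty$ with every subject censored. There $R\equiv0$, the program attains $J^*=0$ at the origin, and (b) and (c) are trivial. We exclude this degenerate case from the claims about fixed $\boldsymbol\beta$, here and in Proposition 1.

For (b), fix $b\le\lambda\le\Lambda$. A common translation of the covariates leaves the problem unchanged, so assume $\mathbf x_1=\mathbf 0$. Then $|u_i|$, $|c_k|$ and $\lambda\tau_{ik}$ are at most $\Lambda D+\log N=e^{O(L)}$.

Consider the Hopf–Lax operator

$$(T_\tau g)(t)=\sup_{\xi\in\mathbb R}\,[g(t+b\xi)-\lambda\|(\xi,\tau)\|_p].$$

It preserves order, and it commutes with suprema, translations of $t$ and addition of constants. By (5) in dimension one, it maps $t\mapsto\theta t$ to $t\mapsto\theta t-a(\theta)\tau$. Hence

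$$\Phi(\cdot,\tau)=T_\tau f,\qquad T_{\tilde\tau}\Phi(\cdot,\tau)=\Phi(\cdot,\tau+\tilde\tau).\tag{8}$$

*Step 2: one constraint.* The maximization in (6) need not be concave, but it can be solved globally.

**Lemma 1.** If $|t|$, $\lambda\tau$ and $1/\iota$ are at most $e^{O(L)}$, then $O(L)$ operations suffice to find $\xi$ with

$$\Phi(t,\tau)-\iota\ \le\ f(t+b\xi)-\lambda\|(\xi,\tau)\|_p\ \le\ \Phi(t,\tau).$$

*Proof.* The upper bound holds for every $\xi$ by (8). If $p=1$ or $b=0$, take $\xi=0$. If $p=\infty$, take $\xi=\tau$.

Otherwise, let $G(\theta)$ be the bracket in (6). Differentiation gives, on $(0,1)$,

$$\theta(1-\theta)G''(\theta)=\tau r(\theta)-1,\qquad r(\theta)=(q-1)(b\lambda)^q\,\theta^{q-1}(1-\theta)\,a(\theta)^{1-2q}.$$

With $\omega=(b/\lambda)^q$, the derivative $r'$ has the sign of

$$P(\theta):=\theta(1-\theta)(1-\omega\theta^q)\frac{r'(\theta)}{r(\theta)}=q-1-q\theta+\omega\theta^q\big(q-(q-1)\theta\big).$$

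This is positive for $\theta\le1-1/q$. For larger $\theta$ it has the sign of

$$\omega-\frac{q\theta-q+1}{\theta^q(q-(q-1)\theta)}.$$

The fraction is increasing, because its logarithmic derivative is

$$\frac q{q\theta-q+1}-\frac q\theta+\frac{q-1}{q-(q-1)\theta},$$

and $0<q\theta-q+1\le\theta$. So $P$ changes sign at most once.

Fix $h\in(0,1/2)$. On $[h,1-h]$, use bisection to enclose any sign change of $P$ in an interval of length at most $h$. On each remaining interval $r$ is monotone, so $G''$ changes sign at most once. Enclose these changes in the same way. On each interval that now remains $G'$ is monotone, and we enclose its sign change too. After $O(\log(1/h))$ operations we have $O(1)$ intervals, each of which has length at most $h$ or carries a monotone $G$.

Over any subinterval of $[0,1]$ of length $h$, $G$ varies by at most $H(h)+|t|h+b\tau(qh)^{1/q}$. Choose $h=e^{-O(L)}$ to make this at most $\iota$. The best interval endpoint $\theta\in[h,1-h]$ then has $G(\theta)\ge\Phi(t,\tau)-\iota$.

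Set $\xi=\tau(\theta b/a(\theta))^{q-1}$. Substitution shows that $\theta b\xi-\lambda\|(\xi,\tau)\|_p=-a(\theta)\tau$. By (1), $f(t+b\xi)-\lambda\|(\xi,\tau)\|_p\ge G(\theta)$. ∎

*Step 3: comparing constraints.* For $i\le k$, let $\phi_{ik}(t)=\Phi(c_k+t,\tau_{ik})$, so that $V_i=\max_{k\ge i}\phi_{ik}(-u_i)$. For $i\le j<k<m$, define the margin

$$\Gamma_i(j,k,m)=\sup_{t\in\mathbb R}\big[\phi_{ik}(t)-\max\{\phi_{ij}(t),\phi_{im}(t)\}\big].$$

**Lemma 2.**

1. For $i\le k<m$, the difference $\phi_{im}-\phi_{ik}$ is nondecreasing in $t$.
2. If $i'\le i$, then $\Gamma_{i'}(j,k,m)\le\Gamma_i(j,k,m)$.
3. Every margin is finite. If $1/\iota\le e^{O(L)}$, it can be computed to within $\iota$ in $O(L^2)$ operations.

*Proof.* (1) The bracket defining $\phi_{im}$ exceeds the one defining $\phi_{ik}$ by

$$E(\theta)=\theta(c_m-c_k)-a(\theta)\tau_{km},$$

which is nondecreasing. Let $t_1<t_2$. Let $\theta_1$ attain $\phi_{im}(t_1)$ and let $\theta_2$ attain $\phi_{ik}(t_2)$. We must show that

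$$\phi_{im}(t_2)+\phi_{ik}(t_1)-\phi_{im}(t_1)-\phi_{ik}(t_2)\ge0.$$

If $\theta_1\ge\theta_2$, use $\theta_1$ in the first term and $\theta_2$ in the second. This gives the lower bound $(\theta_1-\theta_2)(t_2-t_1)\ge0$. Otherwise use them in the opposite order, which gives $E(\theta_2)-E(\theta_1)\ge0$.

(2) Apply $T_{y_{i'}-y_i}$ to the inequality $\phi_{ik}\le\max\{\phi_{ij},\phi_{im}\}+\Gamma_i$, and use (8).

(3) We have $a(\theta)\ge\lambda-\theta b$ and $a(\theta)\ge a(1)$. Together with the choices $\theta=0$ and $\theta=1$ in (6), these give

$$0\le\Phi(t,\tau)+\lambda\tau\le e^{t+b\tau},\qquad t\le\Phi(t,\tau)+a(1)\tau\le f(t)\le t+e^{-t}.\tag{9}$$

Write $\Gamma_i=\sup_t\min\{A(t),B(t)\}$, where $A=\phi_{ik}-\phi_{ij}$ is nondecreasing and $B=\phi_{ik}-\phi_{im}$ is nonincreasing. Both are 1-Lipschitz, since each $\phi$ has slopes in $[0,1]$.

Let $\iota_0$ be a small constant multiple of $\iota$, and put $t_0=2\Lambda D+\log(N/\iota_0)$. By (9), $A$ and $B$ vary by $O(\iota_0)$ on each of the tails $t\le-t_0$ and $t\ge t_0$. So the margin is finite, and it suffices to search $[-t_0,t_0]$.

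At the midpoint $t$ of the current interval, compute $A(t)$ and $B(t)$ to within $\iota_0$ by Lemma 1. If the computed $A(t)$ is the smaller one, discard the left half. On that half,

$$\min\{A,B\}\le A(t)\le\min\{A(t),B(t)\}+2\iota_0.$$

Otherwise discard the right half, for the symmetric reason. After $O(L)$ steps the interval has length at most $\iota_0$. The best value seen at a midpoint is then within $O(\iota_0)$ of $\Gamma_i$. ∎

*Step 4: the sweep.* The procedure follows the pattern of Fortune's (1987) sweep and of kinetic data structures (Basch et al., 1999). The margins make it tolerant of inexact evaluations.

Set $\iota=\delta/(5N)$, and let tildes denote values computed to within $\iota$. We run stages $i=N,N-1,\dots,1$ and maintain an increasing list of indices from $\{i,\dots,N\}$.

Whenever three indices become consecutive in the list at stage $i$, the triple receives a *deadline* $i^*\in\{0,\dots,i\}$ such that

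$$\big(i^*=0\ \text{ or }\ \tilde\Gamma_{i^*}\le3\iota\big)\quad\text{and}\quad\big(i^*=i\ \text{ or }\ \tilde\Gamma_{i^*+1}>3\iota\big).$$

Binary search finds a deadline with $O(\log(N+1))$ margin computations. It treats $0$ as below the threshold and $i+1$ as above it, and always retains one endpoint of each kind. The computed margins need not be monotone for this to work.

Stage $i$ consists of three actions.

1. Insert $i$ at the front of the list, and give the new triple, if there is one, its deadline.
2. While some consecutive triple has deadline $i$, delete its middle index. Discard the triples containing that index, and give deadlines to the at most two new triples.
3. Return an index $k_i$ in the list that maximizes $\tilde\phi_{ik}(-u_i)$, together with its displacement $\xi_i$ from Lemma 1.

We first bound the error. Suppose $k$ was deleted at stage $i$ or at an earlier stage, when its neighbors were $j$ and $m$. Its margin was then at most $4\iota$. By Lemma 2(2),

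$$\phi_{ik}\le\max\{\phi_{ij},\phi_{im}\}+4\iota.$$

Start from $\{i,\dots,N\}$ and remove the deleted indices in their order of deletion. At each removal the two neighbors are still present, so the maximum of $\phi_{ik}(-u_i)$ drops by at most $4\iota$. The value returned at stage $i$ is therefore at least $V_i-(4N+1)\iota\ge V_i-\delta$.

Next we show that action 3 can be done by binary search. After action 2, every consecutive triple $(j,k,m)$ has a deadline $i^*<i$. Hence $\Gamma_i\ge\Gamma_{i^*+1}>2\iota$, and at some point both $A$ and $B$ exceed $2\iota$. By their monotonicity, at every $t$ at least one of them exceeds $2\iota$. At $t=-u_i$ this gives

$$\tilde\phi_{ik}>\min\{\tilde\phi_{ij},\tilde\phi_{im}\}.$$

So once the computed values fail to increase strictly along the list, they decrease strictly from then on. Their maximum is found with $O(\log(N+1))$ evaluations.

Store the list in a balanced search tree with access by rank, and store the triples in buckets by deadline. There are $N$ insertions and at most $N$ deletions, so at most $3N$ triples are created. Each costs $O(L^3)$ operations. The whole sweep costs $O(NL^3)$.

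Choose $\mathbf e$ with $\|\mathbf e\|_p=1$ and $\boldsymbol\beta^\top\mathbf e=b$. Freeze $k=k_i$ and $\mathbf x=\mathbf x_i-\xi_i\mathbf e$ in (4). Substituting the resulting functions into (3) gives a convex minorant of $F$ that is within $\delta$ of $F$ at the given point. A subgradient of this minorant costs $O(Nd)$ operations, because all the vectors

$$\nabla c_k=e^{-c_k}\sum_{j\le k}e^{u_j}\mathbf x_j$$

come from prefix sums. Its supporting affine function proves (b).

*Step 5: optimization.* We use the cutting-plane theorem of Vaidya (1996). Let a convex set $K\subseteq[-\Lambda,\Lambda]^n$ contain a ball of radius $\rho$, and suppose each query outside $K$ is answered by a separating hyperplane. Then Vaidya's method queries a point of $K$ within $O(n\log(n\Lambda/\rho))$ queries, using $O(n^3)$ further operations per query.

Since $F\ge\epsilon\lambda$ and $F(\mathbf 0,0)\le\log(N+1)$, the minimum $J^*$ is attained on

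$$Q=\{(\boldsymbol\beta,\lambda):\|\boldsymbol\beta\|_q\le\lambda\le\Lambda\}.$$

The set $Q$ contains a Euclidean ball of radius $\Lambda/(4d)$. On $Q$ we have $0\le F\le\bar F:=2\log(N+1)+\Lambda D$. Shrinking $Q$ toward a minimizer shows that $K=\{F\le J^*+\delta\}\cap Q$ contains a ball of radius $\delta\Lambda/(4d\bar F)$.

Run the method for $O(dL)$ queries. Separate a query outside $Q$ from $Q$. For a query inside $Q$, cut with the gradient of the minorant from (b). If that gradient is zero, the query is $\delta$-optimal and we stop.

Whenever a query in $Q$ has $F>J^*+2\delta$, its minorant value exceeds $J^*+\delta$, so the cut separates it from $K$. If all queries in $Q$ were of this kind, Vaidya's guarantee would be violated. Hence some query in $Q$ has $F\le J^*+2\delta$.

Return the query with the smallest minorant value, and let $\hat J$ be that value plus $\delta$. Then $R(\hat{\boldsymbol\beta})\le\hat J\le J^*+3\delta$. Replacing $\delta$ by $\delta/3$ proves (c). ∎

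### 3.2 Conic Form under Support Constraints

For general $\mathcal X$, the moves available to a subject depend on its position, and (8) is lost. We instead place the time shifts and the slopes $\theta$ on grids that do not depend on $\boldsymbol\beta$.

Fix $\eta\in(0,1]$, and put $\nu=\eta/4$ and $n=\lceil7/\sqrt\eta\rceil$. Define

$$\theta_m=1-(m/n)^2,\qquad\Delta_j=\epsilon\big((1+\nu)^j-1\big),\qquad k(i,j)=\max\{k:\tau_{ik}<\Delta_{j+1}\}.$$

Let $M$ be the largest $j$ with $\Delta_j\le y_1-y_N$. As in standard Cox solvers (Simon et al., 2011), we accumulate the nested risk sets:

$$g_1\ge u_1,\qquad g_k\ge\log(e^{g_{k-1}}+e^{u_k})\quad(2\le k\le N).\tag{10}$$

These exponential conic constraints force $g_k\ge c_k$, and they allow equality for all $k$ at once.

**Theorem 2 (Linear-Size Approximation of DRL-Cox).** Let $\mathcal X$ be closed and convex, $p\in[1,\infty]$ and $\kappa\in(0,\infty]$. Consider the convex program

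$$\begin{aligned}\min\quad&\epsilon\lambda+\frac1N\sum_i\psi_i(s_i,\lambda)\\ \text{s.t.}\quad&s_i\ge\frac8{n^2}+H(\theta_m)+\theta_m(g_{k(i,j)}-u_i)+\sigma_i(\mathbf r_{ijm}-\theta_m\boldsymbol\beta)-\alpha_{ijm}\Delta_j,\\&\|(\mathbf r_{ijm},\alpha_{ijm})\|_q\le\lambda\qquad(i\in[N],\ 0\le j\le M,\ 0\le m\le n),\end{aligned}\tag{11}$$

together with (10). Let $U_\eta(\boldsymbol\beta)$ be its infimum over all variables other than $\boldsymbol\beta$. Then

$$R(\boldsymbol\beta)\le U_\eta(\boldsymbol\beta)\le(1+\eta)R(\boldsymbol\beta)\qquad\text{for every }\boldsymbol\beta.$$

The program has $O\big(N\eta^{-3/2}\log(2+(y_1-y_N)/\epsilon)\big)$ constraint blocks. If $\mathcal X$ is a polyhedron, it needs only linear, exponential conic and $\ell_q$ norm constraints.

**Proof.** The count follows from the definitions of $M$ and $n$. For a polyhedron, linear programming duality represents $\sigma_i$ by linear constraints.

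Let $\bar f(t)=8/n^2+\max_m[H(\theta_m)+\theta_mt]$. We claim that

$$f(t)\le\bar f(t)\le(1+\nu)f(t)\qquad(t\ge0).\tag{12}$$

The upper bound follows from (1) and $8/n^2\le\nu\log2\le\nu f(t)$.

For the lower bound, write $f'(t)=1-\rho^2\ge1/2$ with $\rho>0$, and take $m=\lfloor n\rho\rfloor$. Then $|\theta_m-f'(t)|\le2\rho/n$. The quantity $f(t)-H(\theta_m)-\theta_mt$ is the Kullback–Leibler divergence of Bernoulli$(\theta_m)$ from Bernoulli$(f'(t))$. It is at most the $\chi^2$ divergence, and hence at most

$$\frac{(2\rho/n)^2}{\rho^2(1-\rho^2)}\le\frac8{n^2}.$$

This proves (12).

It is optimal to take $g_k=c_k$. By (5), the smallest feasible $s_i$ is then

$$\bar V_i(\lambda)=\max_{0\le j\le M}\sup_{\mathbf x\in\mathcal X}\big[\bar f(c_{k(i,j)}-\boldsymbol\beta^\top\mathbf x)-\lambda\|(\mathbf x-\mathbf x_i,\Delta_j)\|_p\big].$$

Both $f$ and $\bar f$ are nondecreasing. So here and in (4), any $\mathbf x$ with $\boldsymbol\beta^\top\mathbf x>u_i$ can be replaced by $\mathbf x_i$. Since $k(i,j)\ge i$, all remaining arguments of $f$ and $\bar f$ are nonnegative, and (12) applies.

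Given $k\ge i$, choose $j\le M$ with $\Delta_j\le\tau_{ik}<\Delta_{j+1}$. Then $c_k\le c_{k(i,j)}$, so $V_i\le\bar V_i$. This gives $R\le U_\eta$.

Conversely, for $k=k(i,j)$ we have $\tau_{ik}<\Delta_{j+1}=(1+\nu)\Delta_j+\nu\epsilon$. Therefore

$$\|(\mathbf x-\mathbf x_i,\tau_{ik})\|_p\le(1+\nu)\|(\mathbf x-\mathbf x_i,\Delta_j)\|_p+\nu\epsilon.$$

With $\bar\lambda=(1+\nu)^2\lambda$, this and (12) give $\bar V_i(\bar\lambda)\le(1+\nu)(V_i(\lambda)+\nu\epsilon\lambda)$. By the properties of $\psi_i$,

$$U_\eta(\boldsymbol\beta)\le(1+\nu)\Big[(1+2\nu)\epsilon\lambda+\frac1N\sum_i\psi_i(V_i,\lambda)\Big]\le(1+\eta)F(\boldsymbol\beta,\lambda).$$

Take the infimum over $\lambda$. ∎

### 3.3 Performance Analysis

Both theorems return an upper bound on $R(\hat{\boldsymbol\beta})$. They therefore bound the true expected loss whenever the true distribution lies in $\Omega_\epsilon$, which is the event used in the finite-sample analysis of Jin et al.

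We now examine the accuracy available at a given computational cost. For unrestricted covariates, a conic program with no grids already has a small additive error.

**Proposition 1 (Grid-Free Conic Form).** Let $\mathcal X=\mathbb R^d$. Let $U_0(\boldsymbol\beta)$ be the infimum of $\epsilon\lambda+\frac1N\sum_i\psi_i(f(v_i-u_i),\lambda)$ subject to (10) and

$$\|(\boldsymbol\beta,\alpha)\|_q\le\lambda,\qquad v_i\ge g_i\ \ (i\le N),\qquad v_i\ge v_{i+1}-\alpha\tau_{i,i+1}\ \ (i<N).$$

This program has $O(N)$ constraints, and

$$0\le U_0(\boldsymbol\beta)-R(\boldsymbol\beta)\le\frac{\log(2N)+D\|\boldsymbol\beta\|_q}N.$$

**Proof.** For fixed $\lambda\ge b$, the optimal choices are $\alpha=a(1)$ and $v_i=\max_{k\ge i}(c_k-\alpha\tau_{ik})$. By (9) and the 1-Lipschitz property of $f$,

$$t-\alpha\tau\le\Phi(t,\tau)\le f(t)-\alpha\tau\le f(t-\alpha\tau).$$

Hence $v_i-u_i\le V_i\le f(v_i-u_i)$. The two outer terms differ by $f(u_i-v_i)\le f(u_i-c_i)$. The last quantity is $\log2$ for $i=1$, and it is at most $f(u_i-c_{i-1})=c_i-c_{i-1}$ for $i>1$. The sum telescopes to at most $\log2+c_N-c_1\le\log(2N)+Db$. The claim follows because $\psi_i$ is nondecreasing and 1-Lipschitz in its first argument. ∎

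Theorem 1 is polylogarithmic in the accuracy, whereas Theorem 2 is polynomial in it. The next result shows that this difference is unavoidable.

**Theorem 3 (Hardness on Polytopes).** Let $p=1$ and $\kappa=\infty$. Suppose the data, $\epsilon$ and $\delta$ are rational and written in binary, and $\mathcal X$ is a polytope given by rational inequalities. Computing $J^*$ to within $\delta$ is NP-hard, even when all durations are equal and there is only one event.

**Proof.** We encode a quadratic problem in $\mathcal X$, and then use censored subjects to pin down the coefficients. The first part adapts the hardness constructions for quadratic programs with one concave direction of Pardalos and Vavasis (1991) and Matsui (1996). New symbols in this proof are local to it.

*The quadratic problem.* Given a nonzero $\mathbf a\in\mathbb Z^n$, it is NP-complete to decide whether a nonempty set of its entries sums to zero. (Append the negated target to a Subset Sum instance with positive integers.) Let $d=2+n+\binom n2$. Let $\Pi\subset[0,1]^d$ consist of the points $(v_1,v_2,\mathbf w,(W_{jk})_{j<k})$ with

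$$|\mathbf a^\top\mathbf w|\le\tfrac12,\qquad W_{jk}\ge w_j+w_k-1,$$

$$v_1\le\sum_k4^{-k}w_k,\qquad v_2\ge\sum_k16^{-k}w_k+2\sum_{j<k}4^{-j-k}W_{jk}.$$

This polytope contains the origin and has nonempty interior. Put $\mu=16^{-n}/(12\|\mathbf a\|_1)$.

In a yes-instance, the indicator vector of a solution gives a point of $\Pi$ with $v_2=v_1^2$ and $\mu\le v_1\le1/3$.

In a no-instance, we claim that $v_2\ge v_1^2+\mu v_1$ on $\Pi$. The difference $W_{jk}-w_jw_k$ is at least $-w_jw_k$ and at least $-(1-w_j)(1-w_k)$. Averaging with weights $1-w_j$ and $w_j$ shows that it is at least $-w_j(1-w_j)$. Since $\sum_{k>j}4^{-k}\le4^{-j}/3$,

$$v_2-v_1^2\ge\tfrac13\sum_j16^{-j}w_j(1-w_j).$$

If every $w_j\le1/2$, then $\sum_jw_j(1-w_j)\ge v_1$. Otherwise $\mathbf w$ rounds to a nonzero binary vector $\hat{\mathbf w}$, and $|\mathbf a^\top(\mathbf w-\hat{\mathbf w})|\ge1/2$. In that case some $j$ has $w_j(1-w_j)\ge1/(4\|\mathbf a\|_1)$. Either case proves the claim.

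*The covariate space.* Set $N=2d+1$ and

$$g(t)=f(\log N+t)-f(\log N),\qquad\theta_0=\frac N{N+1},\qquad\gamma=\frac N{2(N+1)^2},\qquad\rho=\Big(\frac{\gamma\mu^2}{20d}\Big)^2.$$

Taylor's theorem gives $|g(t)-\theta_0t-\gamma t^2|\le|t|^3$ and $g(t)\le\theta_0t+t^2/8$. Let $\mathcal X_0$ be the image of $\Pi$ under the invertible linear map

$$\mathbf x=\big(\rho v_1,\ \rho^2(\gamma/\theta_0)(v_2-\mu v_1),\ \rho^3\mathbf w,\ \rho^3W\big).$$

The function $\Psi(\mathbf x)=g(x_1)-\theta_0\|\mathbf x\|_1$ is 2-Lipschitz in the $\ell_1$ norm. In a no-instance, $\Psi\le\rho^3$ on $\mathcal X_0$. In a yes-instance, the image of the solution has $\Psi\ge\gamma\mu^2\rho^2-d\rho^3$.

By linear programming and scaling toward the origin, find a rational interior point $\mathbf o$ of $\mathcal X_0$ with $\|\mathbf o\|_1\le\rho^3$. Put $\mathcal X=\mathcal X_0-\mathbf o$, and choose a rational $h\in(0,\rho^2]$ with $[-2h,2h]^d\subset\mathcal X$. All of this takes polynomial time.

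In a no-instance, every $\mathbf x\in\mathcal X$ satisfies

$$\Psi(\mathbf x)\le\min\{3\rho^3,\|\mathbf x\|_1^2/8\}\le\rho^{3/2}\|\mathbf x\|_1,\tag{13}$$

where we bounded the minimum by the geometric mean. In a yes-instance, the translated solution $\mathbf x^*$ satisfies $\rho^2\le\|\mathbf x^*\|_1\le\rho$ and

$$\Psi(\mathbf x^*)\ge20d\rho^{5/2}-(d+2)\rho^3\ge10\rho^{3/2}\|\mathbf x^*\|_1.\tag{14}$$

*The data.* All durations equal one, and the single event has covariate $\mathbf 0$. With $\mathbf e_j$ the coordinate vectors, the censored subjects have covariates $(1+2h)h\mathbf e_1$, $-h\mathbf e_1$, and $\pm h\mathbf e_j$ for $j\ge2$. Put $\nu=h^2/(8N^2)$ and $\epsilon=\nu\rho^6$.

Let $S(\boldsymbol\beta)=\sum_je^{u_j}$. The empirical loss $R_0=\log(1+S)/N$ is convex. It is minimized at

$$\boldsymbol\beta^\circ=-b_0\mathbf e_1,\qquad b_0=\frac{\log(1+2h)}{2h(1+h)}\in[1-2h,1].$$

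Write $J_0=R_0(\boldsymbol\beta^\circ)$. Moving the event to $\mathbf x$ increases its loss by

$$E(\mathbf x,\boldsymbol\beta)=f(\log S-\boldsymbol\beta^\top\mathbf x)-f(\log S).$$

We have $|\log S(\boldsymbol\beta^\circ)-\log N|\le2h$, $f''\le1/4$, and $|x_1|\le1$ on $\mathcal X$. Comparing derivatives in $x_1$ gives

$$|E(\mathbf x,\boldsymbol\beta^\circ)-g(x_1)|\le3h|x_1|.\tag{15}$$

In a no-instance, use $\boldsymbol\beta^\circ$ and $\lambda=\theta_0+4\rho^{3/2}$ in (3). By (13) and (15),

$$J^*\le J_0+\epsilon(\theta_0+4\rho^{3/2}).$$

In a yes-instance, move mass $\pi=\epsilon/\|\mathbf x^*\|_1\le\nu\le1/N$ from the event to $\mathbf x^*$. This shows that $R(\boldsymbol\beta)\ge R_0(\boldsymbol\beta)+\pi E(\mathbf x^*,\boldsymbol\beta)$ for all $\boldsymbol\beta$.

Let $t=\|\boldsymbol\beta-\boldsymbol\beta^\circ\|_\infty$. Where $t\le1$ we have $\nabla^2S\succeq h^2I$. Since $S(\boldsymbol\beta^\circ)\le N$, this gives $R_0\ge J_0+\nu t^2$ there. Convexity extends the bound to $R_0\ge J_0+\nu\min\{t,t^2\}$ everywhere. Also, $E(\mathbf x^*,\cdot)$ has $\ell_\infty$ Lipschitz constant at most $4h+\rho\le1$. Hence

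$$R(\boldsymbol\beta)\ge J_0+\pi E(\mathbf x^*,\boldsymbol\beta^\circ)+\nu\min\{t,t^2\}-\pi t\ \ge\ J_0+\pi E(\mathbf x^*,\boldsymbol\beta^\circ)-\pi^2/\nu.$$

Because $\pi^2/\nu\le\epsilon\rho^2$, (14) and (15) yield

$$J^*\ge J_0+\epsilon(\theta_0+6\rho^{3/2}).$$

The two cases are separated by $2\epsilon\rho^{3/2}$, a rational number of polynomial bit length. The explicit number $J_0$ can be computed to polynomially many bits in polynomial time. So computing $J^*$ with $\delta=\epsilon\rho^{3/2}/2$ decides the instance. ∎

## 4 Examples

The following instances compare (2) with the true value. All of them use $\kappa=\infty$.

**Example 1 (Program (2) is not exact for $p>1$).** Take $\mathcal X=\mathbb R$, $\epsilon=0.1$, $\mathbf z_1=(0,1.01,1)$ and $\mathbf z_2=(1,1,0)$. Twice the objective of (2) is

$$0.2\|(\beta,\alpha)\|_q+\max\{\log2,\ \log(2+e^\beta)-0.01\alpha\}.$$

Choose a minimizer with $\alpha\ge0$. At $\beta=0$ the expression is at least $\log3$, while a small negative $\beta$ with $\alpha=0$ gives less. So $\beta\ne0$ and $\|(\beta,\alpha)\|_q\le5\log1.5<2.03$. The second entry of the maximum is then strictly the larger, because $\log(1+e^{-2.03}/2)>0.06>0.01\alpha$.

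Put $\lambda=\|(\beta,\alpha)\|_q$. For $q<\infty$, the function $a$ decreases strictly to $a(1)=\alpha$. Since also $t<f(t)$, (6) gives $\Phi(t,\tau)<f(t)-\alpha\tau$ for all $\tau>0$. Hence $J^*\le F(\beta,\lambda)<J_{\rm JWP}$.

**Example 2 (A logarithmic gap on a triangle).** Let $N\ge3$, $h=1/(2\log N)$ and $\epsilon=2h/N$, with any $p$. Let $\mathcal X$ be the triangle with vertices $(\pm1,0)$ and $(0,h)$. Place one event at each of $(\pm1,0)$ and $N-2$ censored subjects at $(0,h)$, all with the same duration.

Since $f(t)\ge t$, the objective of (2) is at least $\epsilon|\beta_2|+\frac2N(\log(N-2)+h\beta_2)$. Thus $J_{\rm JWP}\ge\frac2N\log(N-2)$.

On the triangle, $x_2/h\le1-|x_1|\le\|\mathbf x-(\pm1,0)\|_p$. For $\boldsymbol\beta=(0,-h^{-1}\log N)$ and $\lambda=\log N$, neither event gains from moving in (4), and each has loss at most $\log4$. So $J^*\le(1+2\log4)/N<4/N$, and

$$J_{\rm JWP}/J^*\ge\tfrac12\log(N-2).$$

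Program (11) has ratio at most $1+\eta$ on the same instance.

**Example 3 (Truncation loses the upper bound).** Let all covariates be equal, let the durations be distinct with $y_1-y_N\le\epsilon$, and let only subject 1 have an event. Moving that subject to $y_N$ shows that $J^*\ge\log(N+1)/N$. If (2) keeps only the indices $i\le k<i+3$, as in the experiments of Jin et al., its value is at most $(\log4)/N$. The linear-size programs of Sec. 3 remain valid upper bounds.

## 5 Conclusion and Further Direction

With unrestricted covariates, the Wasserstein DRL-Cox problem can be solved to high accuracy in time near-linear in the sample size, for every $\ell_p$ cost and with uncertain censoring indicators. With convex support constraints, a linear-size program achieves any fixed relative accuracy, while high accuracy is NP-hard on polytopes.

The operation counts of Theorem 1 are in the real-number model, and we have not measured practical running times. For $1<p<\infty$ the exact program (7) is convex, but we do not claim that it has a finite conic representation. Theorem 3 covers $p=1$ and general polytopes, so a near-linear, high-accuracy algorithm for boxes under every $\ell_p$ cost remains possible. We also keep the loss of Jin et al., whose risk sets are fixed at the training data. Letting those risk sets move with the distribution is a natural next problem.
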